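# How Small Can the Latent Space Be at Varying Arity? Tight Bounds for Janossy Pooling on Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

Janossy pooling of arity $k$ encodes every $k$-tuple of input tokens, sums the encodings in $\mathbb R^M$, and decodes the sum. We study the least $M$ that gives universal approximation on sequences of $n>k$ tokens in $[0,1]^d$, when the encoder may use token positions. The known lower bound has order $(nd)^{1/k}$, and the known upper bound is $nd$. We prove
$$\frac{(n-k)d}{2^{k+1}-2}\;\le\; M\;\le\; \frac{16\,nd}{2^k}+5n^2 .$$
Hence $M=\Theta(nd/2^k)$, with absolute constants, whenever $k\le n/2$ and $d\ge n2^k$. Once $k\ge\log_2 d$, a latent space whose dimension does not depend on $d$ is universal. We also show that this exponential saving can fail when positions are removed.

## 1 Introduction

Many architectures for sets and sequences pass the whole input through a single sum. Deep Sets (Zaheer et al., 2017) sum over tokens, relation networks (Santoro et al., 2017) sum over pairs, and Janossy pooling (Murphy et al., 2019) sums over $k$-tuples. The dimension of this sum limits what the decoder can see.

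The two extreme arities are understood up to constants. For $k=1$ the latent dimension must have order $nd$. For $k=n$ one dimension suffices, because the encoder can evaluate the target itself. Wagstaff et al. (2022) asked what happens in between. Syed, Nambiar and Siegel (2026) gave the first lower bound for $k>1$, both for permutation-invariant pooling and for an *indexed* version that sees positions. They left the dependence on $d$, $n$ and $k$ open.

The difficulty is that the encoder may depend on the target. An injective encoder needs $nd$ dimensions, so a smaller one must merge inputs. It has to merge only inputs with nearly equal targets, although no summand sees enough tokens to evaluate the target.

We determine the optimal latent dimension of indexed pooling for high-dimensional tokens. Our contributions are the following.

- Our main result is a universal construction with latent dimension $16nd/2^k+5n^2$. To our knowledge, it is the first to obtain a saving exponential in the arity.
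- We give an explicit polynomial target that needs latent dimension $(n-k)d/(2^{k+1}-2)$. The two bounds agree up to an absolute constant when $k\le n/2$ and $d\ge n2^k$.
- We show that pooling without positions can need $2^k/\mathrm{poly}(k)$ times as many dimensions, even though it only has to approximate invariant targets.

## 2 Related Work

**Latent Dimension of Pooling Architectures.** For Deep Sets with $d=1$, dimension $n$ is necessary and sufficient (Wagstaff et al., 2022). For general $d$, dimension $2nd+1$ suffices (Dym and Gortler, 2025). The closest work is Syed et al. (2026). They combine finite differences with the Borsuk–Ulam theorem to prove a lower bound of $d(n-1)$ for $k=1$ and of order $(d(n-k))^{1/k}$ for fixed $k$. As in these lower bounds, we force two inputs with different targets to collide. Theorem 4.4 adapts the labelling argument of Syed et al.

**Origins of the Techniques.** Lemma 3.2(a) is the standard finite-difference identity. Its case $k=1$ is an instance of the identity for dependent sequences that Chen and Zou (2024) use for one attention layer. Lemma 3.2(b) is a version of the bound on null designs of Frankl and Pach (1983). The topological computation in our lower bound comes from hyperplane mass partitions (Ramos, 1996; Mani-Levitska et al., 2006).

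Our construction uses staggered covers as in Kolmogorov (1957), and geometric weights as in threshold representations of decision lists (Beigel, 1994). Lemma C.1 is in the spirit of Sierpiński's (1934) decomposition of the plane. A similar factor $2^{-k}$ occurs in multiparty communication (Grolmusz, 1994).

## 3 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$ and $K=[0,1]^d$. An input is $x=(x_1,\dots,x_n)\in K^n$, and $y[a]$ is coordinate $a$ of a token $y$. The norm $|\cdot|$, distances and diameters refer to the maximum norm. Throughout, $1\le k<n$.

### 3.1 Janossy Pooling with and without Positions

**Definition 3.1.** A map $\Phi:K^n\to\mathbb R^M$ is *$k$-local* if it is a finite sum of continuous maps, each depending on at most $k$ tokens. Let $M_{\rm ind}(d,n,k)$ be the least $M$ for which the functions $\rho\circ\Phi$, with $\Phi$ $k$-local and $\rho:\mathbb R^M\to\mathbb R$ continuous, are uniformly dense in $C(K^n)$.

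This is the indexed model of Syed et al. (2026). Equivalently, it is Janossy pooling on tokens that carry positional encodings. Replacing the continuous maps by multilayer perceptrons does not change which targets can be approximated. Concatenating the tokens gives $M_{\rm ind}\le nd$.

Without positions, the encoder has the form
$$\Phi(x)=\sum_{i_1,\dots,i_k\in[n]}\phi(x_{i_1},\dots,x_{i_k}) \tag{1}$$
for one continuous $\phi$. Let $M_{\rm univ}(d,n,k)$ be the least $M$ for which this model approximates every continuous permutation-invariant function. Syed et al. (2026, Lemma 2) show that $M_{\rm univ}\ge M_{\rm ind}$.

### 3.2 Dependent and Independent Inputs

Both of our bounds rest on the size of the smallest linear dependence among inputs.

**Lemma 3.2.**

(a) Let $B_0,\dots,B_k\subseteq[n]$ be disjoint. Let $x(\sigma)$, for $\sigma\in\{\pm1\}^{k+1}$, be inputs in which the tokens in $B_i$ depend only on $\sigma_i$ and all other tokens are fixed. Then every $k$-local $\Phi$ satisfies
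$$\sum_\sigma\sigma_0\cdots\sigma_k\,\Phi(x(\sigma))=0.$$

(b) Let $\mathcal L$ be a set of fewer than $2^{q+1}$ strings of equal length. Then every real function on $\mathcal L$ is a sum of functions that each depend on at most $q$ positions.

The proof is in Appendix A.

## 4 Main Results

We first bound what arity can save, then attain this saving, and finally examine the role of positions.

### 4.1 The Saving from Arity Is at Most Exponential

**Theorem 4.1.** For all $d\ge1$ and $1\le k<n$,
$$M_{\rm ind}(d,n,k)\ge\frac{(n-k)d}{2^{k+1}-2}.$$

The hard target reads $k+1$ blocks of tokens as polynomials. It multiplies $k$ of them and takes the inner product of the result with the remaining one. This target is $(k+1)$-local, so one latent dimension suffices for it at arity $k+1$.

The proof makes $2^k$ latent differences equal by a Borsuk–Ulam argument. They sum to zero by Lemma 3.2(a), so all of them vanish. The details are in Appendix B.

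### 4.2 An Exponential Saving Can Be Attained

**Theorem 4.2.** For all $d\ge1$ and $1\le k<n$,
$$M_{\rm ind}(d,n,k)\le\frac{16\,nd}{2^k}+5n^2 .$$

We first show that every input has a *leader*: a token whose value confines the other tokens to a set with small connected components. We then process the other tokens one at a time. At each stage, the components containing the tokens processed so far select a cover of $K$ by small cubes. There are two cases.

- The leader is near few boundaries of the selected cubes. Then a low-dimensional vector reveals the approximate location of the entire input.
- The leader is near many of these boundaries. Different covers have different boundaries, so the leader's value leaves only a short list of candidates for the tokens processed so far. Lemma 3.2(b) identifies the right candidate with $k$-local terms, and the next stage can be computed.

If the second case occurs at every stage, the encoder identifies the whole input from a short list and reports only the target value. The construction is in Appendix C.

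**Corollary 4.3.** If $k\le n/2$ and $d\ge n2^k$, then
$$\frac14\cdot\frac{nd}{2^k}\le M_{\rm ind}(d,n,k)\le21\cdot\frac{nd}{2^k}.$$
If $\log_2 d\le k<n$, then $M_{\rm ind}(d,n,k)\le 5n^2+16n$.

### 4.3 The Exponential Saving Needs Positions

Without positions, repeated tokens create dependences much shorter than those in Lemma 3.2.

**Theorem 4.4.** Let $\ell=d\lfloor n/2\rfloor$, and let $s$ be a positive integer with $(n/(2s))^s\ge\ell$. Then $M_{\rm univ}(d,n,k)\ge\ell/k^s$.

For example, take $n\ge\max\{2^{11},2^k\}$, $d=n^2$ and $s=4$. Theorems 4.2 and 4.4 give
$$M_{\rm ind}\le\frac{21\,nd}{2^k},\qquad M_{\rm univ}\ge\frac{nd}{3k^4}.$$
So the known reduction from $M_{\rm univ}$ to $M_{\rm ind}$ can lose a factor exponential in $k$. The proof is in Appendix D.

## 5 Discussion

For sequences of high-dimensional tokens, each unit of arity is worth a factor of two in latent dimension. Some cases remain open. For $d\ll n2^k$, the term $5n^2$ dominates our upper bound. For $k$ close to $n$, the leading terms differ by a factor of order $n/(n-k)$. We also do not determine $M_{\rm univ}$, which by Theorem 4.4 follows a different law. Finally, our results concern only the latent dimension. The construction uses very large encoders and high numerical precision.

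## Organization of the Appendix

- A. Useful Lemmas
- B. Proofs for Section 4.1
- C. Construction for Section 4.2
- D. Proofs for Section 4.3

## A Useful Lemmas

*Proof of Lemma 3.2.* (a) Each summand of $\Phi$ misses some block $B_i$. It therefore cancels in the sum over $\sigma_i$.

(b) By duality, it suffices to prove the following. If a nonzero function $\lambda$ on $\mathcal L$ is orthogonal to all functions of at most $q$ positions, then its support has size at least $2^{q+1}$.

The values of $\lambda$ sum to zero, so its support contains two strings. This settles $q=0$. For $q\ge1$, choose a position where these strings differ. For each of their two symbols there, restrict $\lambda$ to the strings having that symbol at that position. The two restrictions are nonzero, have disjoint supports, and are orthogonal to all functions of at most $q-1$ positions. Induction finishes the proof. ∎

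**Lemma A.1 (Decoder).** Let $f$ and $\Phi$ be continuous on $K^n$, and suppose that $\Phi(x)=\Phi(x')$ implies $|f(x)-f(x')|<\varepsilon$. Then $\sup|f-\rho\circ\Phi|\le\varepsilon$ for some continuous $\rho$.

*Proof.* By compactness, there is $r>0$ such that $|\Phi(x)-\Phi(x')|<r$ implies $|f(x)-f(x')|<\varepsilon$. Cover $\Phi(K^n)$ by finitely many open $r$-balls with centers $\Phi(x^i)$, and take a subordinate partition of unity $(p_i)$. Put $\rho=\sum_if(x^i)p_i$ on $\Phi(K^n)$, and extend it by Tietze's theorem. ∎

We also use the standard Borsuk–Ulam theorem for products of spheres (Fadell and Husseini, 1988). Let $\sigma\in\{\pm1\}^k$ act on $S^{m_1}\times\dots\times S^{m_k}$ by changing the signs of the factors. Write $\chi_T(\sigma)=\prod_{i\in T}\sigma_i$.

**Lemma A.2.** Let $g_1,\dots,g_N$ be continuous real functions on this product, with $g_l(\sigma u)=\chi_{T_l}(\sigma)g_l(u)$. They have a common zero provided that
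$$\prod_{l=1}^N\Big(\sum_{i\in T_l}w_i\Big)\ne0\quad\text{in }\ \mathbb F_2[w_1,\dots,w_k]/(w_1^{m_1+1},\dots,w_k^{m_k+1}).$$

Indeed, the $g_l$ form a section of a sum of line bundles over $\prod_i\mathbb{RP}^{m_i}$, and the displayed product is the top Stiefel–Whitney class of that sum.

## B Proofs for Section 4.1

Let $M\ge1$ satisfy $2M(2^k-1)<(n-k)d$. We give a target that cannot be approximated with latent dimension $M$.

**The target.** Put $m_i=M2^{k-i}$ for $i\in[k]$, and $m_0=m_1+\dots+m_k=M(2^k-1)$. Storing $m_i+1$ numbers takes $\lfloor m_i/d\rfloor+1$ tokens. Since
$$\sum_{i=0}^k\lfloor m_i/d\rfloor\le 2m_0/d<n-k,$$
we can store vectors $u_i\in[-1,1]^{m_i+1}$ in disjoint blocks $B_0,\dots,B_k\subseteq[n]$, after an affine rescaling. Fix the unused coordinates.

Read each $u_i$ as the coefficient vector of a real polynomial, and let $*$ denote polynomial multiplication. The target is
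$$f(u_0,u_1,\dots,u_k)=\langle u_0,\;u_1*\cdots*u_k\rangle .$$
For $u=(u_1,\dots,u_k)\in S^{m_1}\times\dots\times S^{m_k}$, the product $u_1*\cdots*u_k$ is nonzero. By compactness its Euclidean norm is at least some $a>0$. Let $v(u)\in S^{m_0}$ be the normalized product. Then
$$v(\sigma u)=\chi_{[k]}(\sigma)v(u),\qquad f(v(u),u)\ge a,\qquad f(-v(u),u)\le-a .$$

**The collision.** Let $\Phi:K^n\to\mathbb R^M$ be $k$-local. Define
$$\Delta(u)=\Phi(v(u),u)-\Phi(-v(u),u),\qquad \Delta_T(u)=\sum_{\sigma\in\{\pm1\}^k}\chi_T(\sigma)\Delta(\sigma u)\quad(T\subseteq[k]).$$
Lemma 3.2(a) gives
$$\Delta_\emptyset(u)=\sum_{\sigma_0=\pm1}\sum_\sigma\sigma_0\chi_{[k]}(\sigma)\,\Phi(\sigma_0v(u),\sigma u)=0 .$$

For $T\ne\emptyset$, each of the $M$ coordinates of $\Delta_T$ transforms by $\chi_T$. The polynomial in Lemma A.2 is therefore $\prod_{T\ne\emptyset}(\sum_{i\in T}w_i)^M$. Exactly $2^{k-i}$ sets $T$ have least element $i$, so its lexicographically leading monomial is $\prod_iw_i^{m_i}$. This monomial survives in the quotient.

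Hence all $\Delta_T$ vanish at some $u$, and $\Delta(u)=2^{-k}\sum_T\Delta_T(u)=0$. Every decoder then has error at least $a$ at one of the two inputs $(\pm v(u),u)$. This proves Theorem 4.1. ∎

## C Construction for Section 4.2

For $k\le2$, the theorem follows from $M_{\rm ind}\le nd$, so assume $k\ge3$. Fix $f\in C(K^n)$ and $\varepsilon>0$. Choose $\delta>0$ such that $|x-x'|\le\delta$ implies $|f(x)-f(x')|\le\varepsilon$.

### C.1 Every Input Has a Leader

For $P\subseteq K\times K$, write $P_y=\{z:(y,z)\in P\}$.

**Lemma C.1.** There is a compact $P\subseteq K\times K$ with the following properties.

1. Every connected component of every $P_y$ has diameter less than $\delta$.
2. For every $x\in K^n$ there is $h\in[n]$ with $(x_h,x_j)\in P$ for all $j$.

*Proof.* Put $T=1+d+\dots+d^{n-1}$ and $\beta=\delta/(3T+2)$. Using a space-filling curve, take a continuous surjection $\pi:\mathbb R\to K$ of period $\beta$. Define $\pi_a:K\to K$ by $\pi_a(z)=\pi(z[a])$ for $a\in[d]$. Let $\mathcal G$ consist of all compositions of at most $n-1$ of these maps, including the identity. It has at most $T$ members.

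For $\kappa>0$, let $P^\kappa=F^\kappa\cup G$, where
$$F^\kappa=\{(y,z):|\pi_a(z)-y|\ge\kappa\text{ for all }a\},$$
$$G=\{(y,z):|z-g(y)|\le\beta\text{ for some }g\in\mathcal G\}.$$
Both sets are compact.

For property 1, fix $y$ and choose $\theta$ with $\pi(\theta)=y$. No point of $F^\kappa_y$ has a coordinate in $\theta+\beta\mathbb Z$. Thus $F^\kappa_y$ is a finite union of pairwise disjoint compact pieces of diameter at most $\beta$. The set $G_y$ is a union of at most $T$ boxes of diameter at most $2\beta$.

Any two points of a component of $P^\kappa_y$ are joined by a simple path in the intersection graph of these pieces and boxes. No two pieces are adjacent, so the path has at most $T$ boxes and $T+1$ pieces. The two points are therefore at distance at most $(3T+1)\beta<\delta$.

For property 2, fix $x$. Draw an arc $i\to j$ whenever $x_j=\pi_a(x_i)$ for some $a$. Choose $h$ from which the most vertices are reachable, counting $h$ itself.

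- If $j$ is reachable from $h$, then $x_j=g(x_h)$ for some $g\in\mathcal G$.
- Otherwise there is no arc $j\to h$, since $j$ would then reach more vertices than $h$. So $\pi_a(x_j)\ne x_h$ for every $a$.

For small $\kappa$, the relevant inequalities defining $P^\kappa$ hold strictly at $x$. Hence the same $h$ works in a neighborhood of $x$. The sets $P^\kappa$ grow as $\kappa$ decreases, so compactness of $K^n$ gives one $\kappa$ that works for all inputs. ∎

### C.2 Encoding Inputs with a Given Leader

Let $\Pi_h=\{x:(x_h,x_j)\in P\text{ for all }j\ne h\}$, and put $c=\lfloor 2n+8d/2^k\rfloor$.

**Proposition C.2.** For each $h$ there is a $k$-local $\Psi_h:K^n\to\mathbb R^{2c}$ such that, for $x,x'\in\Pi_h$,
$$\Psi_h(x)=\Psi_h(x')\ \Longrightarrow\ |f(x)-f(x')|<3\varepsilon .$$

*Proof.* Write $\Pi=\Pi_h$ and $x=(y,z)$, where $y=x_h$ and $z=(z_1,\dots,z_{n-1})$ lists the other tokens. Put $t=2^{k-2}\ge2$.

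**Step 1: Cells and cards.** For $\gamma>0$, define
$$N(y,\gamma)=\{\zeta\in K:\operatorname{dist}((y,\zeta),P)\le\gamma\}.$$
This compact set is a union of boxes whose volumes are bounded below. It therefore has finitely many components. Moreover,
$$P_y\subseteq N(y',|y-y'|),\qquad N(y,\gamma)\subseteq N(y',\gamma+|y-y'|). \tag{2}$$

For all small $\gamma$, every component of every $N(y,\gamma)$ has diameter less than $\delta$. Otherwise, a Hausdorff limit of such components as $\gamma\to0$ would be a connected subset of some $P_y$ with diameter at least $\delta$. Choose $0<\eta\le\delta/4$ so that this holds for all $\gamma\le6n\eta$.

Let $A\subseteq K$ be a finite set such that every point of $K$ is within $\eta$ of $A$. For $\alpha\in A$ and $r\in[n-1]$, let $\mathcal C_r(\alpha)$ be the set of components of $N(\alpha,6r\eta)$. We call its members *cells*. A *card of stage $r$* is a tuple
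$$w=(\alpha,C_1,\dots,C_r),\qquad \alpha\in A,\quad C_j\in\mathcal C_r(\alpha).$$
It is *true* for $x$ if $z_j\in C_j$ for all $j\le r$. There are finitely many cards.

Give each card a radius $\lambda_w\in(\eta,2\eta)$. Choose the radii generically, so that for each coordinate $a$ the numbers $\alpha[a]\pm\lambda_w$ are distinct over all cards of all stages. For a small $\kappa>0$, choose continuous $g_w,b_w:K\to[0,1]$ with
$$g_w(y)=\begin{cases}1&\text{if }|y-\alpha|\le\lambda_w-\kappa,\\0&\text{if }|y-\alpha|\ge\lambda_w+\kappa,\end{cases}\qquad
b_w(y)=\begin{cases}1&\text{if }\big||y-\alpha|-\lambda_w\big|\le\kappa,\\0&\text{if }\big||y-\alpha|-\lambda_w\big|\ge2\kappa.\end{cases}$$
Thus $g_w$ marks a cube and $b_w$ marks its boundary. Take $\kappa$ so small that $\eta<\lambda_w-2\kappa$ and $\lambda_w+2\kappa<2\eta$, and that for each $a$ the numbers $\alpha[a]\pm\lambda_w$ are more than $4\kappa$ apart.

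If $b_w(y)>0$, some coordinate $y[a]$ is within $2\kappa$ of $\alpha[a]\pm\lambda_w$. Each coordinate can do this for at most one card. Hence, summing over all stages,
$$\sum_wb_w(y)\le d. \tag{3}$$

For each stage $r\in[n-1]$, define
$$D_r(y)=\sum_{w\text{ of stage }r}b_w(y),\qquad s_r(x)=\sum_{\substack{w\text{ of stage }r\\ \text{true for }x}}b_w(y),\qquad \theta_r(y)=\frac{D_r(y)+1}{t}.$$
Finally, put
$$\mu_r(x)=\max\{0,\,2\theta_r(y)-s_r(x)\},\qquad H_r=\{x\in\Pi:s_r(x)\ge\theta_r(y)\},\qquad H_0=\Pi .$$

**Step 2: Features and their compression.** Let $V$ be the real vector space with one block of coordinates for each card, and a final block $(v_0,v_1)$. The block of a card $w$ with stage $r$ and center $\alpha$ has coordinates $(j,C)\in[n-1]\times\mathcal C_r(\alpha)$.

If $x\in\Pi$ and $|y-\alpha|\le2\eta$, then by (2) each $z_j$ lies in exactly one cell of $\mathcal C_r(\alpha)$. Let $e_w(z)\in V$ have entries $\mathbf 1[z_j\in C]$ in the block of $w$, and zeros elsewhere. This vector records a cell for *every* token $z_j$. For $x\in\Pi$, define
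$$u_r(x)=\sum_{\substack{w\text{ of stage }r\\ \text{true for }x}}g_w(y)\,e_w(z).$$
Some $\alpha\in A$ is within $\eta$ of $y$, and it has a true card of each stage. Hence $u_r(x)$ has an entry equal to $1$.

Call $v\in V$ *faithful* for $x\in\Pi$ if both of the following hold.

- For every card $w$, either the block of $w$ in $v$ is zero, or $|y-\alpha|\le2\eta$ and that block is a multiple of $e_w(z)$.
- The final block satisfies $|v_1-f(x)v_0|\le\varepsilon|v_0|$.

Faithfulness is invariant under scaling. It is a closed condition on $(x,v)$, because $e_w(z)$ is locally constant on the compact set $\Pi\cap\{|y-\alpha|\le2\eta\}$. We claim that
$$v\ne0\text{ is faithful for both }x\text{ and }x'\ \Longrightarrow\ |f(x)-f(x')|\le2\varepsilon. \tag{4}$$
If some card block is nonzero, then $|y-y'|\le4\eta$, and $z_j$ and $z_j'$ share a cell for every $j$. So $|x-x'|\le\delta$. Otherwise $v_0\ne0$, and both $f(x)$ and $f(x')$ are within $\varepsilon$ of $v_1/v_0$. This proves (4).

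Let $E\subseteq V$ be the union of all subspaces spanned by at most $c$ vectors with entries in $\{0,1\}$. There are finitely many such subspaces. A generic linear map $L:V\to\mathbb R^{2c}$ is injective on the sum of any two of them, and hence on $E$. Fix such an $L$. The set
$$Z=\{(x,v)\in\Pi\times E:\ |v|=1,\ v\text{ is faithful for }x\}$$
is compact. We claim that some $\tau>0$ has the following property.

> (∗) If $(x,v),(x',v')\in Z$, if $|e|,|e'|\le\tau$, and if $L(v+e)$ is a positive multiple of $L(v'+e')$, then $|f(x)-f(x')|<3\varepsilon$.

Suppose not, and take a convergent subsequence of counterexamples as $\tau\to0$. In the limit, $Lv$ and $Lv'$ are nonzero positive multiples of each other, while $|f(x)-f(x')|\ge3\varepsilon$. Injectivity on $E$ gives $v=v'$, which contradicts (4).

**Step 3: Computing each stage with $k$-local terms.** We construct $k$-local maps $U_1,\dots,U_n:K^n\to V$ such that:

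- for $r<n$, we have $U_r=\mu_ru_r$ on $H_{r-1}$;
- on $H_{n-1}$, the map $U_n$ has zero card blocks and a final block $(1,F(x))$ with $|F(x)-f(x)|\le\varepsilon$.

Fix $r\in[n]$ and $y_0\in K$. We first treat the inputs $x\in\Pi$ with $|y-y_0|\le\eta$. Call a card *near* if $|\alpha-y_0|\le3\eta$. Only near cards can have $g_w(y)>0$ or $b_w(y)>0$.

Let $\mathcal D$ be the set of components of $N(y_0,(6r-3)\eta)$. Each $z_j$ lies in a member of $\mathcal D$. The *name* of $x$ is the string $\nu\in\mathcal D^{r-1}$ with $z_j\in\nu_j$ for all $j<r$. For the center $\alpha$ of a near card, (2) gives
$$N(\alpha,6(r-1)\eta)\subseteq N(y_0,(6r-3)\eta)\subseteq N(\alpha,6r\eta). \tag{5}$$

*Few names are possible on $H_{r-1}$.* For $r=1$, let $\mathcal L$ contain just the empty string. Now let $r\ge2$. By the first inclusion in (5), each near card of stage $r-1$ has a unique string $\nu\in\mathcal D^{r-1}$ with $C_j\subseteq\nu_j$ for all $j$. If the card is true for $x$, this string is the name of $x$.

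Let $W_\nu(y)$ be the sum of $b_w(y)$ over the near cards of stage $r-1$ with string $\nu$. Then $\sum_\nu W_\nu(y)\le D_{r-1}(y)$. If $x\in H_{r-1}$ has name $\nu$, then
$$W_\nu(y)\ge s_{r-1}(x)\ge\theta_{r-1}(y).$$
Put $\mathcal L=\{\nu:W_\nu(y_0)\ge\theta_{r-1}(y_0)\}$. Its size is at most $D_{r-1}(y_0)/\theta_{r-1}(y_0)<t$.

By continuity, the finitely many strings outside $\mathcal L$ satisfy $W_\nu<\theta_{r-1}$ on a neighborhood of $y_0$. So, for every $r$, there is an open neighborhood $O$ of $y_0$, of radius at most $\eta$, such that every $x\in H_{r-1}$ with $y\in O$ has its name in $\mathcal L$.

*Selecting the name.* For each member $C$ of $\mathcal D$ or of a family $\mathcal C_r(\alpha)$, choose a continuous $\psi_C:K\to[0,1]$. Take it equal to $1$ on $C$ and to $0$ on the other members of the same family.

The list $\mathcal L$ has fewer than $2^{k-2}$ strings. By Lemma 3.2(b), the indicator of each $\nu\in\mathcal L$ agrees on $\mathcal L$ with a linear combination of products of at most $k-3$ symbol indicators. Replace each symbol indicator by the corresponding $\psi_C(z_j)$. This gives a $(k-3)$-local function $Q_\nu(z)$, which is constant when $k=3$. For $x\in H_{r-1}$ with $y\in O$, it equals $1$ if $x$ has name $\nu$, and $0$ otherwise.

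*Evaluating a stage when the name is known.* Let $r<n$, and suppose that $x$ has name $\nu$. By the second inclusion in (5), every near card of stage $r$ satisfies
$$\mathbf 1[w\text{ is true for }x]=\mathbf 1[\nu_j\subseteq C_j\text{ for all }j<r]\cdot\psi_{C_r}(z_r).$$
Substitute this expression into $s_r$ and $u_r$, dropping the cards that are not near. Also replace the entries of $e_w(z)$ by $\psi_C(z_j)$. This turns $\mu_ru_r$ into a continuous map $G_\nu:K^n\to V$ with the same value at $x$. Each coordinate of $G_\nu$ depends only on $y$, $z_r$ and one $z_j$. So $G_\nu$ is $3$-local.

For $r=n$, choose a point $z^\nu\in\nu_1\times\dots\times\nu_{n-1}$. Let $G_\nu$ have zero card blocks and final block $(1,f(y,z^\nu))$. If $x$ has name $\nu$, then $|z-z^\nu|<\delta$, so $|f(y,z^\nu)-f(x)|\le\varepsilon$.

In both cases, $\sum_{\nu\in\mathcal L}Q_\nu G_\nu$ is $k$-local and has the required property on $H_{r-1}\cap\{y\in O\}$. Cover $K$ by finitely many such neighborhoods $O$, and combine the corresponding maps by a partition of unity in $y$. The token $y$ was already counted among the three tokens of $G_\nu$, so the result is $k$-local. The required property is preserved under convex combinations. This defines $U_r$.

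**Step 4: Combining the stages.** Let $B=1+\sum_r\sup|U_r|$, and put
$$\xi=\min\Big\{1,\frac{\tau}{tB}\Big\},\qquad U=\sum_{r=1}^n\xi^rU_r,\qquad \Psi_h=L\circ U .$$
The map $\Psi_h$ is $k$-local.

Fix $x\in\Pi$. Let $r^*$ be the first $r<n$ with $s_r(x)<\theta_r(y)$, or $r^*=n$ if there is none. Then $x\in H_{r-1}$ for all $r\le r^*$. By Step 3, the vector
$$v=\sum_{r\le r^*}\xi^rU_r(x)$$
is faithful for $x$.

We check that $v\in E$. A stage $r<n$ contributes to $v$ only if $s_r(x)<2\theta_r(y)$. Its true cards with $g_w(y)=1$ together contribute a multiple of one $0/1$ vector. Each true card with $0<g_w(y)<1$ contributes one further vector. Such a card has $b_w(y)=1$, so there are at most $s_r(x)<2\theta_r(y)$ of them. The final block needs two vectors. By (3) and $t\ge2$, the total number of vectors is at most
$$\sum_{r=1}^{n-1}\big(1+2\theta_r(y)\big)+2\le n+1+\frac{2(d+n-1)}t\le2n+\frac{8d}{2^k}.$$
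Hence $v\in E$.

Different stages occupy disjoint blocks of $v$. If $r^*<n$, then $\mu_{r^*}(x)>\theta_{r^*}(y)\ge1/t$, and $u_{r^*}(x)$ has an entry $1$. If $r^*=n$, then $U_n(x)$ has an entry $1$. In both cases $|v|\ge\xi^{r^*}/t$. The remaining stages are negligible:
$$|U(x)-v|\le B\xi^{r^*+1}\le\tau|v| .$$

So for every $x\in\Pi$, the vector $U(x)$ is a positive multiple of $\hat v+e$, with $(x,\hat v)\in Z$ and $|e|\le\tau$. The proposition now follows from (∗). ∎

### C.3 Proof of Theorem 4.2

The function $J_h(x)=\sum_{j\ne h}\operatorname{dist}((x_h,x_j),P)$ is $2$-local and vanishes exactly on $\Pi_h$. Put
$$\Phi=(J_1,\Psi_1,\dots,J_n,\Psi_n).$$
This map is $k$-local, and its dimension is
$$n(2c+1)\le\frac{16\,nd}{2^k}+5n^2 .$$

Suppose that $\Phi(x)=\Phi(x')$. Lemma C.1 gives an $h$ with $J_h(x)=0$. Then $J_h(x')=0$ as well, so both inputs lie in $\Pi_h$. Proposition C.2 gives $|f(x)-f(x')|<3\varepsilon$, and Lemma A.1 supplies a decoder with error at most $3\varepsilon$. The latent dimension depends on neither $f$ nor $\varepsilon$. ∎

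## D Proofs for Section 4.3

Suppose that $Mk^s\le\ell-1$. We give an invariant target that cannot be approximated with an encoder of the form (1).

**The target.** Store a vector $u\in S^{\ell-1}$ in $\lfloor n/2\rfloor$ tokens, each confined to its own small cube, with the cubes pairwise disjoint. Choose $2s+1$ distinct points $a_1,b_1,\dots,a_s,b_s,o$ of $K$ outside these cubes, and put $R=\lfloor n/(2s)\rfloor$.

For $p\in\{0,\dots,R\}^s$, add $p_i$ copies of $a_i$ and $R-p_i$ copies of $b_i$, for each $i$. Fill the remaining positions with copies of $o$, and call the resulting input $x(u,p)$. Different pairs $(u,p)$ give different multisets.

Since $(R+1)^s\ge\ell$, there are distinct vectors $p^1,\dots,p^\ell$. Tietze's theorem, applied to the quotient of $K^n$ by permutations, gives a continuous invariant $f$ with
$$f(x(u,p^j))=u[j]\qquad\text{for all }u\in S^{\ell-1}\text{ and }j\in[\ell].$$

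**The collision.** For $\Phi$ of the form (1), consider
$$\Delta(u,p)=\Phi(x(u,p))-\Phi(x(-u,p)).$$
Tuples containing none of the tokens that store $u$ cancel. Every other tuple has at most $k-1$ entries among the fixed points. Grouping these tuples by their entries shows that $\Delta(u,p)$ is a polynomial in $p$ of degree at most $k-1$. It has at most $k^s$ coefficients, each a continuous odd map from $S^{\ell-1}$ to $\mathbb R^M$.

Since $Mk^s\le\ell-1$, the Borsuk–Ulam theorem gives a $u$ at which all these coefficients vanish. Choose $j$ with $|u[j]|\ge\ell^{-1/2}$. The inputs $x(u,p^j)$ and $x(-u,p^j)$ have the same encoding, while their targets differ by at least $2\ell^{-1/2}$. Every decoder therefore has error at least $\ell^{-1/2}$. This proves Theorem 4.4. ∎
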